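\documentclass[11pt]{amsart}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The Cost of Switching on Connection Graphs]{On the Cost of Switching in the Beckmann Problem on Connection Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

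\begin{abstract}
Robertson, Kohli, Mishne and Cloninger proved that every connected connection graph can be switched so that any two vector-valued probability densities are at finite Beckmann distance. We determine how far this statement can be strengthened. The stretch of a switching is the largest ratio between the resulting distance and the distance for the trivial connection. Over weighted graphs with $n\geq 3$ nodes, the worst-case stretch of the best switching is exactly $n-1$. For connections with values in $\SO(d)$, $d\geq 2$, it is of order $\sqrt n$, with constants independent of $d$. If the densities may have $k$ channels more than the dimension $d$ of the connection, then for fixed $d$ and $k$ the worst case is of order $n^{1/(k+1)}$. For $k\geq 4$ the constant in this last upper bound must depend on $d$. The lower bounds come from topology, and the upper bounds from a change of metric which makes any finite metric space low-dimensional.
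\end{abstract}

\keywords{connection graphs, optimal transport, switching, Parseval frames, Urysohn width}
\subjclass[2020]{05C21, 05C22, 49Q22, 51F30, 55R25}

\maketitle

\section{Introduction and Related Work}

The $1$-Wasserstein distance on a weighted graph is the least cost of a flow from one probability density to another. Robertson, Kohli, Mishne and Cloninger~\cite{RKMC} extended this formulation to vector fields on connection graphs, where an orthogonal matrix acts on each vector as it crosses an edge (see~\cite{Rob} for the earlier case of magnetic graphs). Such graphs arise, for instance, when the tangent spaces of a sampled manifold are aligned with one another~\cite{SW}.

In this model there may be no flow at all between two vector-valued densities. The remedy given in~\cite[Theorem 2.2]{RKMC} is a \emph{switching}, that is, a change of orthonormal basis at each node, after which every pair of densities is feasible. That theorem gives no bound on the resulting costs, and they can be large: in~\cite[Example 3.1]{RKMC}, a feasible problem which moves a unit vector to a neighboring node has cost $\Omega(n)$. We ask how much of this cost the best switching can remove, and how much more can be removed if the bases are replaced by slightly redundant frames.

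The qualitative counterpart of the question is classical. Rank plus dimension bounds the number of sections needed to generate a vector bundle, as in the Forster--Swan theorem~\cite{Swan}. Ballas, Needham and Shonkwiler~\cite{BNS} show that an orientable bundle of rank $d$ over a $k$-manifold has a Parseval frame of size $d+k$. Scoccola and Perea~\cite{SP1,SP2} compute characteristic classes of sampled bundles and use them as obstructions in dimension reduction. Here we need quantitative bounds which hold for every weighted graph and every connection, with no underlying manifold and no assumption of approximate consistency. We know of no earlier bound of this kind beyond the one supplied by a spanning tree.

Our main tool comes from the inequalities between Urysohn width and volume~\cite{Guth,LLNR}. We adapt the minimal separator argument of Papasoglu~\cite{Pap}, which was refined by Nabutovsky~\cite{Nab}. Similar exponents occur in the coloring of graphs whose small balls have small chromatic number~\cite{KST}. The use of covers of bounded multiplicity to build Lipschitz maps follows work on extension~\cite{LS} and on selection from convex sets~\cite{FS}.

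\subsection{Summary of Main Results}

Let $\W^\sigma$ be the Beckmann distance of a $d$-dimensional connection graph $(G,\sigma)$ with node set $V$, let $\iota$ denote a trivial connection, and let $\mathcal P_{d}(V)$ be the set of $d$-tuples of probability densities on $V$ (see Section~\ref{sec:prelim}). For $k\geq0$, a \emph{$k$-switching} is a map $\tau:V\to\R^{d\times(d+k)}$ with $\tau(x)\tau(x)^\top=I_d$ for all $x$. The columns of $\tau(x)$ thus form a Parseval frame, and a density $\alpha$ with $d+k$ channels represents the vector field $(\tau\alpha)(x)=\tau(x)\alpha(x)$. We define the \emph{stretch} of $\tau$, and its optimal value, by
\begin{equation}\label{eq:stretch}
\str(\tau)=\sup_{\alpha\neq\beta\in\mathcal P_{d+k}(V)}\frac{\W^\sigma(\tau\alpha,\tau\beta)}{\W^\iota(\alpha,\beta)},
\qquad
\kappa_k(G,\sigma)=\inf_{k\text{-switchings }\tau}\str(\tau).
\end{equation}
A $0$-switching is a switching in the usual sense, and the numerator is then the distance $\W^{\sigma^\tau}(\alpha,\beta)$ of the switched connection. In this language, \cite[Theorem 2.2]{RKMC} says that $\kappa_0(G,\sigma)<\infty$.

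\begin{theorem}\label{th:main}
Let $n\geq3$ and $d\geq1$. The suprema below run over connected weighted graphs $G$ with $n$ nodes and $d$-dimensional connections $\sigma$. The constants are positive and depend only on their subscripts.
\begin{enumerate}[label=(\roman*)]
\item $\sup\kappa_0(G,\sigma)=n-1$.
\item If $d\geq2$ and $\sigma$ is required to take values in $\SO(d)$, then
\[c\sqrt n\leq\sup\kappa_0(G,\sigma)\leq C\sqrt n.\]
\item For every $k\geq1$,
\[c_k\,n^{1/(k+1)}\leq\sup\kappa_k(G,\sigma)\leq C_{d,k}\,n^{1/(k+1)}.\]
\item The constant $C_{d,1}$ can be taken independent of $d$. For $k\geq4$ the constant $C_{d,k}$ cannot, because $\sup\kappa_k(G,\sigma)\geq c\min\{n,d/k\}^{1/4}$ for all $k\geq1$.
\end{enumerate}
\end{theorem}

Part (i) is elementary, and most of the work lies in the upper bounds of (ii) and (iii). The switchings constructed in~\cite{RKMC}, which are products of $\sigma$ along paths, cannot give (ii): there is an $\SO(2)$ connection for which all of them have stretch at least $n-1$. The lower bound in (ii) holds already for the sampled tangent bundle of the round sphere.

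\subsection{Organization of this paper}

Sections~\ref{sec:prelim} and~\ref{sec:stretch} fix notation and give a dual description of stretch. Section~\ref{sec:metric} constructs the auxiliary metric, with one proof deferred to Appendix~\ref{sec:appendix}. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:examples} gives the examples which match them.

\subsection{Graph theory preliminaries}\label{sec:prelim}

Throughout, $G=(V,E,w)$ is a connected graph with $n\geq 2$ nodes and positive edge weights, and $\rho$ is its shortest path metric. We write $\|\cdot\|$ for the Euclidean and operator norms, $\B$ for the Euclidean unit ball of the relevant dimension, and $s_1\geq s_2\geq\cdots$ for singular values. A connection assigns $\sigma_{xy}=\sigma_{yx}^\top\in\mathbb O(d)$ to each edge, and its switching by $\tau:V\to\mathbb O(d)$ is $\sigma^\tau_{xy}=\tau(x)^\top\sigma_{xy}\tau(y)$. Once the edges are oriented, the incidence matrix $B$ is given by $(B^\top\phi)(x,y)=\phi(x)-\sigma_{xy}\phi(y)$. Set
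\[
\Lip(\sigma)=\{\phi:V\to\R^d:\ \|\phi(x)-\sigma_{xy}\phi(y)\|\leq w_{xy}\text{ for all }\{x,y\}\in E\}.
\]
The Beckmann distance and its dual form~\cite[Theorem 3.1]{RKMC} are
\begin{equation}\label{eq:duality}
\W^\sigma(\alpha,\beta)=\inf\Big\{\sum_{e}w(e)\|J(e)\|:BJ=\alpha-\beta\Big\}=\sup_{\phi\in\Lip(\sigma)}\langle\phi,\alpha-\beta\rangle,
\end{equation}
where the value $+\infty$ is allowed.

For each pair of nodes we fix a shortest path, and let $P_{xy}$ be the product of $\sigma$ along it from $x$ to $y$. Thus $P_{xx}=I$, $P_{yx}=P_{xy}^{-1}$, and
\begin{equation}\label{eq:transport}
\|\phi(x)-P_{xy}\phi(y)\|\leq\rho(x,y)\qquad\text{for }\phi\in\Lip(\sigma).
\end{equation}

\subsection{Stretch on connection graphs}\label{sec:stretch}

\begin{lemma}\label{lem:dual}
Every $k$-switching satisfies
\begin{equation}\label{eq:dualstretch}
\str(\tau)=\sup_{\phi\in\Lip(\sigma)}\ \max_{x\neq y}\frac{\|\tau(x)^\top\phi(x)-\tau(y)^\top\phi(y)\|}{\rho(x,y)}.
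\end{equation}
Moreover $\kappa_k(G,\sigma)\geq1$, $\kappa_0(G,\sigma)\leq n-1$, and $\kappa_k(G,\sigma\oplus I_l)\geq\kappa_k(G,\sigma)$ for every $l$.
\end{lemma}

\begin{proof}
By~\eqref{eq:duality}, the numerator in~\eqref{eq:stretch} is $\sup_\phi\langle\tau^\top\phi,\alpha-\beta\rangle$. Applying~\eqref{eq:duality} to $\iota$ gives ``$\leq$'' in~\eqref{eq:dualstretch}. For ``$\geq$'', let $\beta$ be uniform in each channel and let $\alpha-\beta=v(\delta_x-\delta_y)$ with $\|v\|=1/n$. Then $\W^\iota(\alpha,\beta)\leq\|v\|\rho(x,y)$, and it remains to optimize over $v$.

If $\{x,y\}$ is a lightest edge, a field supported at $x$ with norm $w_{xy}$ shows that $\kappa_k\geq1$. Next, choose a $0$-switching $\tau$ such that $\sigma^\tau=I$ on a minimum spanning tree. Then $\tau^\top\phi$ changes by at most $w(e)$ across each tree edge $e$. The ends of any edge of $G$ are joined by at most $n-1$ tree edges, none of them heavier than that edge. Hence $\kappa_0\leq n-1$.

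Finally, let $\tau$ be a $k$-switching of $\sigma\oplus I_l$ with finite stretch. Call its first $d$ rows $\tau_1$ and its last $l$ rows $\tau_2$. Constant fields $(0,v)$ of any size lie in $\Lip(\sigma\oplus I_l)$, so $\tau_2$ is constant. The rows of $\tau_1(x)$ lie in $\ker\tau_2$. If the columns of $O$ form an orthonormal basis of this kernel, then $\tau_1O$ is a $k$-switching of $\sigma$ with stretch at most $\str(\tau)$.
\end{proof}

\begin{remark}
Stretch measures only expansion, because switching cannot prevent contraction. If every node lies on a unit-weight triangle with product $-I$, then all fields in $\Lip(\sigma)$ are bounded by $3/2$. After any switching, a unit vector can then be moved between any two nodes at cost at most $3$.
\end{remark}

\section{Low-dimensional metrics on weighted graphs}\label{sec:metric}

Fix an integer $m\geq1$. Let $\mu(S)=|S|/n$, and let $D(x,R)$ be the closed $\rho$-ball of radius $R$ about $x$. Diameters refer to $\rho$ unless another metric is indicated. For $x,y\in V$ and $s>0$ define
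\[
\omega(x,y)=\min_{S\subseteq V,\ x,y\in S}\frac{\diam S}{\mu(S)^{1/m}},
\qquad
h_s(x)=\max\{R\geq0:R\leq s\,\mu(D(x,R))^{1/m}\}.
\]
The maximum exists because $\mu(D(x,R))$ is bounded and nondecreasing in $R$.

\begin{lemma}\label{lem:omega}
\begin{enumerate}[label=(\roman*)]
\item $\omega$ is a metric, and $\rho\leq\omega\leq n^{1/m}\rho$.
\item $h_s(x)=s\,\mu(D(x,h_s(x)))^{1/m}$. In particular $h_s(x)/s$ lies in $[n^{-1/m},1]$ and is nondecreasing in $s$.
\item The ball $D(x,h_s(x))$ contains every $y$ with $\omega(x,y)\leq s$, and its $\omega$-diameter is at most $2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The union of two intersecting sets has diameter at most the sum of their diameters, and measure at least that of each. This gives the triangle inequality, and the bounds in (i) are immediate. If $R'=s\mu(D(x,h_s(x)))^{1/m}$ exceeded $h_s(x)$, then $R'$ would be a larger admissible radius. Since $h_s(x)$ is nondecreasing in $s$, (ii) follows. If $S$ witnesses $\omega(x,y)\leq s$, then $S\subseteq D(x,\diam S)$, so $\diam S$ is admissible in the definition of $h_s(x)$. The last claim follows from (ii) on taking $S=D(x,h_s(x))$.
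\end{proof}

The next lemma says that $\omega$ is at most $(m-1)$-dimensional at every scale, even if the scale varies slowly from node to node. It is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:coloring}
Let $A=576m$, and let $t:V\to(0,\infty)$ satisfy $|t(x)-t(y)|\leq\rho(x,y)/A$. Then $V$ can be partitioned into cells, each having one of $m$ colors, so that
\begin{enumerate}[label=(\roman*)]
\item $\diam_\omega U\leq A\,t(x)$ for every cell $U$ and every $x\in U$;
\item $\omega(x,y)>t(x)$ whenever $x$ and $y$ lie in different cells of the same color.
\end{enumerate}
\end{lemma}

In particular, every $n$-point metric is within a factor $n^{1/m}$ of a metric which has Nagata dimension at most $m-1$ with constant $576m$, in the sense of~\cite{LS}.

\section{Upper bounds for stretch on connection graphs}\label{sec:upper}

\subsection{Stretch for oriented connections}

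A spanning tree switching places the whole product of a fundamental cycle on one edge. In $\SO(d)$ we can instead take a logarithm of the product and spread it over the overlap of two cells. We do so at every scale, and show that the losses at different scales add rather than multiply.

\begin{theorem}\label{th:oriented}
There is an absolute constant $C$ such that $\kappa_0(G,\sigma)\leq C\sqrt n$ whenever $\sigma$ takes values in $\SO(d)$.
\end{theorem}

\begin{proof}
\underline{Step \textit{(i)}: partitions of unity.} Take $m=2$, $Q=12(A+1)$, $t_j=Q^j$ and $R_j(x)=h_{t_j}(x)$. We use levels $j_-\leq j\leq j_+$, where $t_{j_-+1}<\min_{x\neq y}\rho(x,y)$ and $t_{j_+}\geq n^2\diam V$. For $j<j_+$, let $\mathcal U_j$ be the partition given by Lemma~\ref{lem:coloring} for $t\equiv12t_j$. Let $\mathcal U_{j_+}=\{V\}$. Cells of different levels are regarded as distinct.

Let $\rho_j(x,y)$ be the minimum of $\sum_i(\rho(x_{i-1},x_i)-t_j/n^2)_+$ over sequences of nodes from $x$ to $y$. (This contraction of short distances is a standard device in metric embedding.) The pseudometric $\rho_j$ satisfies $\rho-t_j/n\leq\rho_j\leq\rho$, and it vanishes on pairs with $\rho\leq t_j/n^2$. For $U\in\mathcal U_j$ put
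\[
\psi_U(x)=\max_{u\in U}\Big(2-\frac{\rho_j(x,u)}{R_j(u)}\Big)_+,
\qquad \widehat U=\{\psi_U>0\},
\qquad \theta_U=\frac{\psi_U}{\sum_{U'\in\mathcal U_j}\psi_{U'}}.
\]
The last denominator is at least $2$. By Lemma~\ref{lem:omega}, $\widehat U$ contains all nodes within $\omega$-distance $t_j$ of $U$. Conversely, if the term indexed by $u$ is positive at $x$, then
\begin{equation}\label{eq:near}
\rho(x,u)<2R_j(u)+t_j/n\leq 3R_j(u)\leq h_{3t_j}(u),
\end{equation}
and so $\omega(x,u)\leq6t_j$. Hence each node lies in at most two sets $\widehat U$ of level $j$, one of each color, and $\diam_\omega\widehat U\leq t_{j+1}$.

Choose a node $x_U\in U$ in each cell. For $j<j_+$, let $U^+\in\mathcal U_{j+1}$ be the cell containing $x_U$. Then $\widehat U\subseteq\widehat{U^+}$.

\underline{Step \textit{(ii)}: a sum over scales.} Fix $x\neq y$, and let $j_0$ be the least level with $t_{j_0}\geq\omega(x,y)$. Put
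\[
\Delta_j=\min\{R_j(x),R_j(y)\},\qquad \eps_j=\sum_{U\in\mathcal U_j}|\theta_U(x)-\theta_U(y)|.
\]
We claim that, for an absolute constant $C_1$,
\begin{equation}\label{eq:scales}
\sum_{j=j_0}^{j_+}\eps_j\Delta_{j+3}\leq C_1\sqrt n\,\rho(x,y).
\end{equation}
First, \eqref{eq:near} implies $R_j(u)\geq R_{j-1}(x)$. Otherwise $R=R_{j-1}(x)>R_j(u)$ satisfies $D(u,4R)\supseteq D(x,R)$, so that $t_j\mu(D(u,4R))^{1/2}\geq QR\geq4R$. This would give $R_j(u)\geq4R$, a contradiction.

It follows that $|\psi_U(x)-\psi_U(y)|\leq\rho_j(x,y)/\Delta_{j-1}$. At most four cells contribute to $\eps_j$. The inequality $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\leq2\|a-b\|_1/\|a\|_1$ therefore gives
\[
\eps_j\leq4\rho_j(x,y)/\Delta_{j-1}.
\]
In particular only levels with $\rho(x,y)\leq t_j<n^2\rho(x,y)$ contribute to~\eqref{eq:scales}. These are at most $1+2\log_Qn$ consecutive levels.

The numbers $g_j=\Delta_j/t_j$ are nondecreasing and lie in $[n^{-1/2},1]$. So the ratios $g_{j+3}/g_{j-1}$ are at least $1$, and within each residue class of $j$ modulo $4$ their product telescopes to at most $\sqrt n$. Since $\sum(a_i-1)\leq\prod a_i-1$ for $a_i\geq1$, the left side of~\eqref{eq:scales} is at most
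\[
4Q^4\rho(x,y)\,(1+2\log_Qn+4\sqrt n),
\]
which proves the claim.

\underline{Step \textit{(iii)}: the switching.} Abbreviate $P_{x_Ux_{U'}}$ to $P_{UU'}$. Working downward from level $j_+$, we construct maps $T_U:\widehat U\to\SO(d)$ such that, for cells of the same level,
\begin{equation}\label{eq:compatible}
T_{U'}(z)=T_U(z)P_{UU'}\qquad\text{for }z\in\widehat U\cap\widehat{U'}.
\end{equation}
At level $j_+$ take $T_V\equiv I$. Suppose level $j+1$ is done. For distinct $U,U'\in\mathcal U_j$ with $\widehat U\cap\widehat{U'}\neq\emptyset$, let
\[
H_{UU'}=P_{UU^+}P_{U^+U'^+}P_{U'^+U'}P_{U'U}\in\SO(d).
\]
Then $H_{U'U}=P_{U'U}H_{UU'}^{-1}P_{UU'}$. Hence we may choose skew-symmetric logarithms $X_{UU'}$ of $H_{UU'}$ with $\|X_{UU'}\|\leq\pi$ and $X_{U'U}=-P_{U'U}X_{UU'}P_{UU'}$. For $z\in\widehat U$ define
\[
M_U(z)=\exp\Big(\sum_{U'\neq U}\theta_{U'}(z)X_{UU'}\Big),\qquad T_U(z)=T_{U^+}(z)P_{U^+U}M_U(z).
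\]
The sum has at most one nonzero term. On $\widehat U\cap\widehat{U'}$ we have $\theta_U+\theta_{U'}=1$, and~\eqref{eq:compatible} at level $j+1$ gives
\begin{align*}
T_{U'}&=T_{U^+}P_{U^+U'^+}P_{U'^+U'}P_{U'U}\,e^{-\theta_UX_{UU'}}P_{UU'}\\
&=T_{U^+}P_{U^+U}H_{UU'}\,e^{-\theta_UX_{UU'}}P_{UU'}=T_UP_{UU'}.
\end{align*}
This is~\eqref{eq:compatible} at level $j$. The cells of level $j_-$ are singletons, and we set $\tau(z)=T_{\{z\}}(z)^\top$.

\underline{Step \textit{(iv)}: the stretch.} If $X$ is skew-symmetric and $\|X\|\leq\pi$, diagonalizing $X$ over $\mathbb C$ shows that for all $v\in\R^d$ and $a,b\in\R$,
\begin{equation}\label{eq:log}
\|(e^{aX}-e^{bX})v\|\leq|a-b|\,\|Xv\|,\qquad \|Xv\|\leq\tfrac\pi2\|(e^X-I)v\|.
\end{equation}
Fix $\phi\in\Lip(\sigma)$. Let $U,U'$ be cells of level $j<j_+$ as in Step (iii), and let $z\in\widehat U$. The base nodes of $U,U^+,U'^+,U'$ are within $\omega$-distance $2t_{j+2}\leq t_{j+3}$ of $z$, so they lie in $D(z,R_{j+3}(z))$. By~\eqref{eq:transport}, $\|(H_{UU'}-I)\phi(x_U)\|\leq8R_{j+3}(z)$. Then~\eqref{eq:log} gives $\|X_{UU'}\phi(x_U)\|\leq13R_{j+3}(z)$. Consequently, for every $U\in\mathcal U_j$ and all $z,z'\in\widehat U$,
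\begin{equation}\label{eq:onestep}
\|P_{U^+U}M_U(z')\phi(x_U)-\phi(x_{U^+})\|\leq15R_{j+3}(z).
\end{equation}

Put $F_U(z)=T_U(z)\phi(x_U)$. By~\eqref{eq:onestep}, $\|F_U(z)-F_{U^+}(z)\|\leq15t_{j+3}$. By~\eqref{eq:compatible} and~\eqref{eq:transport}, $\|F_U(z)-F_{U'}(z)\|\leq2t_{j+1}$ on $\widehat U\cap\widehat{U'}$. Following the cells $\{z\},\{z\}^+,\dotsc$ up to level $j$, we obtain for every level $j$
\begin{equation}\label{eq:fine}
\|\tau(z)^\top\phi(z)-F_U(z)\|\leq32\,t_{j+2}\qquad\text{for }U\in\mathcal U_j,\ z\in\widehat U.
\end{equation}

Return to the pair $x,y$ of Step (ii). Let $U_{j_0}\in\mathcal U_{j_0}$ contain $x$, and let $U_{j+1}=U_j^+$. Then $x,y\in\widehat{U_j}$ for all $j\geq j_0$. Define
\[
a_j=\|F_{U_j}(x)-F_{U_j}(y)\|,\qquad b_j=\|T_{U_j}(x)-T_{U_j}(y)\|,
\]
so that $a_{j_+}=b_{j_+}=0$. For $U=U_j$ with $j<j_+$,
\[
T_U(x)-T_U(y)=T_{U^+}(x)P_{U^+U}\big(M_U(x)-M_U(y)\big)+\big(T_{U^+}(x)-T_{U^+}(y)\big)P_{U^+U}M_U(y).
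\]
By~\eqref{eq:log}, the matrix $M_U(x)-M_U(y)$ has norm at most $\pi\eps_j$, and it sends $\phi(x_U)$ to a vector of norm at most $13\Delta_{j+3}\eps_j$. (If $x$ and $y$ involve different cells $U'$, compare both matrices with $I$.) Together with~\eqref{eq:onestep}, this gives
\[
b_j\leq b_{j+1}+\pi\eps_j,\qquad a_j\leq a_{j+1}+15\Delta_{j+3}(\eps_j+b_{j+1}).
\]
Since $\Delta_{j+1}\geq Q\Delta_j$, we conclude from~\eqref{eq:scales} that
\[
a_{j_0}\leq15\pi\sum_{l\geq j_0}\eps_l\sum_{j\leq l}\Delta_{j+3}\leq30\pi C_1\sqrt n\,\rho(x,y).
\]
Finally $t_{j_0}<Q\omega(x,y)\leq Q\sqrt n\,\rho(x,y)$. The theorem follows from~\eqref{eq:fine}, applied with $U=U_{j_0}$ at $x$ and at $y$, and from~\eqref{eq:dualstretch}.
\end{proof}

\begin{corollary}\label{cor:one}
Every connection satisfies $\kappa_1(G,\sigma)\leq C\sqrt n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:oriented} to $\sigma\oplus\det\sigma$ and keep the first $d$ rows of the switching.
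\end{proof}

\subsection{Stretch with extra channels}

\begin{theorem}\label{th:channels}
For all $d\geq1$ and $k\geq0$, every $d$-dimensional connection satisfies $\kappa_k(G,\sigma)\leq C_{d,k}\,n^{1/(k+1)}$.
\end{theorem}

We first find $d+k$ fields which generate all Lipschitz fields with bounded coefficients, and then take a polar decomposition. This is a quantitative form of the route to Parseval frames in~\cite{BNS}.

Let $m=k+1$. Fix $M>0$ and put
\[
\Phi=\{\phi\in\Lip(\sigma):\max_x\|\phi(x)\|\leq M\},\qquad K_x=\{\phi(x):\phi\in\Phi\}.
\]
No constant below depends on $M$. Each $K_x$ is a symmetric convex body in $\R^d$. Its Kolmogorov widths
\[
r_i(x)=\min_{\dim Y=i-1}\ \max_{u\in K_x}\dist(u,Y),\qquad1\leq i\leq d,
\]
where $Y$ runs over linear subspaces, are positive and nonincreasing in $i$. By~\eqref{eq:transport}, $|r_i(x)-r_i(y)|\leq\rho(x,y)$. John's theorem gives a centered ellipsoid $\mathcal E_x$ with $\mathcal E_x\subseteq K_x\subseteq\sqrt d\,\mathcal E_x$. Its $i$-th largest semiaxis lies between $r_i(x)/\sqrt d$ and $r_i(x)$.

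\begin{lemma}\label{lem:generators}
For $0\leq i\leq d$ there are constants $L_i\geq0$ and $c_i\in(0,1]$, depending only on $d$ and $k$, and a map $\Xi:V\to\R^{d\times(d+k)}$ such that for all $x,y\in V$:
\begin{enumerate}[label=(\alph*)]
\item $\|\Xi(x)-P_{xy}\Xi(y)\|\leq L_i\,\omega(x,y)$;
\item $\Xi(x)\B\subseteq iK_x$;
\item $s_l(\Xi(x))\geq c_i\,r_l(x)$ for $1\leq l\leq i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=0$ take $\Xi=0$. Suppose that $\Xi$ works for $i-1$ with constants $L$ and $c$, and write $r=r_i$. We perturb $\Xi$ so as to raise its $i$-th singular value.

\underline{Step \textit{(i)}: a partition of unity.} Let $\eta\in(0,1/2]$ be a constant to be fixed in Step (ii), and apply Lemma~\ref{lem:coloring} with $t=\eta r/(2A)$. For each cell put
\[
\psi_U(x)=\big(1-4\omega(x,U)/t(x)\big)_+,\qquad\widehat U=\{\psi_U>0\}.
\]
If $x\in\widehat U$, then some $u\in U$ has $\omega(x,u)<t(x)/4$, and $|t(u)-t(x)|\leq t(x)/(4A)$. By Lemma~\ref{lem:coloring}(ii), the sets $\widehat U$ of one color are therefore disjoint. For $x,x'\in\widehat U$ we have $\omega(x,x')\leq t(x)/4+At(u)+t(x')/4$ and $t(x')\leq t(x)+\omega(x,x')/A$. Hence
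\begin{equation}\label{eq:small}
\omega(x,x')\leq2At(x)=\eta\,r(x)\qquad\text{for }x,x'\in\widehat U.
\end{equation}
Writing $\psi_U=1-\min\{4\omega(\cdot,U),t\}/t$ shows that $|\psi_U(x)-\psi_U(y)|\leq5\omega(x,y)/t(x)$ for all $x,y$.

Call a nonempty set $\Sigma$ of cells a \emph{simplex} if $\widehat\Sigma=\bigcap_{U\in\Sigma}\widehat U$ is nonempty. A simplex has at most $k+1$ elements. Define
\[
\theta_\Sigma=\Big(\min_{U\in\Sigma}\psi_U-\max_{U\notin\Sigma}\psi_U\Big)_+,
\]
where an empty maximum is $0$. Then $\theta_\Sigma(x)$ is the length of the set of $s\in(0,1)$ for which $\{U:\psi_U(x)>s\}=\Sigma$. So the simplices with $\theta_\Sigma(x)>0$ form a chain, and $\sum_\Sigma\theta_\Sigma=\max_U\psi_U=1$. Also $\theta_\Sigma$ vanishes outside $\widehat\Sigma$, and $|\theta_\Sigma(x)-\theta_\Sigma(y)|\leq10\omega(x,y)/t(x)$.

\underline{Step \textit{(ii)}: general position.} For each simplex choose $z=z_\Sigma\in\widehat\Sigma$. Let $e_1,\dotsc,e_i$ be orthonormal vectors along the $i$ longest axes of $\mathcal E_z$, and choose $\phi_l\in\Phi$ with $\phi_l(z)=r(z)e_l/\sqrt d$. For vectors $g_1,\dotsc,g_i$ in the unit ball of $\R^{d+k}$, which depend on $\Sigma$ and will be chosen below, put
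\[
H_\Sigma(x)=\frac c{4d}\sum_{l=1}^i\phi_l(x)g_l^\top.
\]
The set $\Phi$ is symmetric and convex, and~\eqref{eq:small} gives $\|\phi_l(x)\|\leq2r(x)$ on $\widehat\Sigma$. Thus
\begin{equation}\label{eq:H}
H_\Sigma v\in\Phi\ \text{ for }v\in\B,\qquad\|H_\Sigma(x)\|\leq c\,r(x)/2\ \text{ for }x\in\widehat\Sigma.
\end{equation}

For a chain of simplices $\Sigma_1\subsetneq\dots\subsetneq\Sigma_p=\Sigma$ and a probability vector $\lambda\in\R^p$, write $\Xi_\lambda=\Xi+\sum_a\lambda_aH_{\Sigma_a}$. We will define constants $1=\gamma_0\geq\dots\geq\gamma_{k+1}>0$ depending only on $c,d,k$, and in particular not on $\eta$. We claim that for $\eta=\gamma_{k+1}/(L+2)$ the vectors $g_l$ can be chosen so that, for all such chains and all $\lambda$,
\begin{equation}\label{eq:generic}
s_i(\Xi_\lambda(x))\geq\gamma_{|\Sigma|}\,r(x)\qquad\text{for }x\in\widehat\Sigma.
\end{equation}
We argue by induction on $q=|\Sigma|$, the choices for the proper subsets of $\Sigma$ being already made.

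Suppose first that $\lambda_p\leq\gamma_{q-1}/2$. Then $p\geq2$. By~\eqref{eq:H}, moving the weight $\lambda_p$ to $\Sigma_{p-1}$ changes $\Xi_\lambda(x)$ by at most $\gamma_{q-1}r(x)/2$. Hence $s_i(\Xi_\lambda(x))\geq\gamma_{q-1}r(x)/2$, whatever the choice made for $\Sigma$.

Now consider the $\lambda$ with $\lambda_p\geq\gamma_{q-1}/2$. Choose the $g_l$ for $\Sigma$ independently and uniformly in the unit ball. The $l$-th row of $Z=[e_1\cdots e_i]^\top\Xi_\lambda(z)$ is a fixed vector plus $\lambda_pc\,r(z)g_l^\top/(4d^{3/2})$. Let $0<\gamma<1$. If $s_i(\Xi_\lambda(z))\leq4\gamma r(z)$, then $s_i(Z)\leq4\gamma r(z)$, so some row of $Z$ is within $4\sqrt d\,\gamma r(z)$ of the span of the other rows. That span has codimension at least $d+k-(i-1)\geq k+1$. Conditioning on the other rows, we see that this event has probability at most $C'\gamma^{k+1}$, where $C'$ depends only on $c,d,k$ and $\gamma_{q-1}$.

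For each chain ending in $\Sigma$, take a $\gamma$-net, in the $\ell_1$ norm, of the vectors $\lambda$ under consideration. Since $p\leq q\leq k+1$, these nets can be chosen to have at most $C_k\gamma^{-k}$ points in total. Fix $\gamma=\gamma_q\leq\gamma_{q-1}/2$ with $C'C_k\gamma<1$. By the union bound, some choice of the $g_l$ gives $s_i(\Xi_\lambda(z))\geq4\gamma r(z)$ on all the nets. By~\eqref{eq:H}, we then have $s_i(\Xi_\lambda(z))\geq3\gamma r(z)$ for all $\lambda$ under consideration. For $x\in\widehat\Sigma$, properties (a), \eqref{eq:small} and~\eqref{eq:H} give
\[
\|\Xi_\lambda(x)-P_{xz}\Xi_\lambda(z)\|\leq(L+1)\eta\,r(z)\leq\gamma\,r(z).
\]
Hence $s_i(\Xi_\lambda(x))\geq2\gamma r(z)\geq\gamma r(x)$, which proves~\eqref{eq:generic}.

\underline{Step \textit{(iii)}: the new map.} Let $\Xi'=\Xi+\sum_\Sigma\theta_\Sigma H_\Sigma$. Property (b) follows from~\eqref{eq:H}. By~\eqref{eq:generic}, $s_i(\Xi'(x))\geq\gamma_{k+1}r_i(x)$. For $l<i$ we have $s_l(\Xi'(x))\geq cr_l(x)-cr_i(x)/2\geq cr_l(x)/2$. This proves (c). If $\theta_\Sigma(x)>0$, then
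\begin{align*}
\|\theta_\Sigma(x)H_\Sigma(x)-\theta_\Sigma(y)P_{xy}H_\Sigma(y)\|
&\leq|\theta_\Sigma(x)-\theta_\Sigma(y)|\,r(x)+\rho(x,y)\\
&\leq(20A/\eta+1)\,\omega(x,y).
\end{align*}
By symmetry the final bound also holds if $\theta_\Sigma(y)>0$. At most $2(k+1)$ simplices are involved, and (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:channels}]
Take $\Xi$ from Lemma~\ref{lem:generators} with $i=d$. Write $\mathcal E_x=\Lambda\B$ with $\Lambda$ positive definite. By (b), the singular values of $\Lambda^{-1}\Xi(x)$ are at most $d^{3/2}$. By (c), their product is at least $c_d^d$. So the smallest is bounded below in terms of $d$ and $k$, and
\begin{equation}\label{eq:generate}
K_x\subseteq C''\,\Xi(x)\B,\qquad C''=C''(d,k).
\end{equation}
Put $S=(\Xi\Xi^\top)^{1/2}$ and $\tau=S^{-1}\Xi$. Then $\tau$ is a $k$-switching, and $S(x)\B=\Xi(x)\B$.

Fix $x,y$, and put $\tau'=P_{xy}\tau(y)$ and $S'=P_{xy}S(y)P_{xy}^\top$. Then
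\[
S(x)(\tau(x)-\tau')=\big(\Xi(x)-P_{xy}\Xi(y)\big)-(S(x)-S')\tau'.
\]
The Araki--Yamagami inequality~\cite{AY} states that $\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_F\leq\sqrt2\,\|X-Y\|_F$ in the Frobenius norm. It applies to rectangular matrices after padding with zeros. With (a), it gives
\[
\|S(x)(\tau(x)-\tau')\|\leq(1+\sqrt{2d})L_d\,\omega(x,y).
\]
For $\phi\in\Phi$, \eqref{eq:generate} lets us write $\phi(x)=S(x)v$ with $\|v\|\leq C''$. Therefore
\begin{align*}
\|\tau(x)^\top\phi(x)-\tau(y)^\top\phi(y)\|
&\leq\|(\tau(x)-\tau')^\top S(x)v\|+\|\phi(x)-P_{xy}\phi(y)\|\\
&\leq C_{d,k}\,\omega(x,y)\leq C_{d,k}\,n^{1/(k+1)}\rho(x,y).
\end{align*}
The set of $k$-switchings is compact, and each $\phi\in\Lip(\sigma)$ belongs to $\Phi$ for all large $M$. So any limit point of these switchings as $M\to\infty$ satisfies the same bound on all of $\Lip(\sigma)$. Now apply~\eqref{eq:dualstretch}.
\end{proof}

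\section{Examples and Lower Bounds}\label{sec:examples}

By Lemma~\ref{lem:dual}, a lower bound in one dimension persists in all higher dimensions when trivial summands are added. Since $\kappa_k\geq1$, bounds with an unspecified constant need only be proved for large $n$.

\subsection{Examples: Signed cycles}

\begin{example}\label{ex:cycle}
Let $G$ be the cycle on $n\geq 3$ nodes with unit weights, and let $\sigma$ be a $\pm1$ connection whose product around the cycle is $-1$. For any switching $\tau$, some edge has $\sigma^\tau=-1$. Label the nodes in cyclic order so that this edge is $\{n,1\}$. Let $p_i$ be the product of $\sigma^\tau$ along $(1,\dotsc,i)$, so that $p_1=p_n=1$. The function $f(i)=p_i\,(i-\frac{n+1}2)$ belongs to $\Lip(\sigma^\tau)=\tau^\top\Lip(\sigma)$, and $f(n)-f(1)=n-1$. Hence $\kappa_0(G,\sigma)=n-1$.

The connection $\sigma\oplus\sigma$ takes values in $\SO(2)$, and its path products are $\pm I_2$. The field $(f,0)$ shows that every switching by path products has stretch at least $n-1$.
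\end{example}

\subsection{Examples: Sampled vector bundles}

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $m$. Let $\Pi(p)$, $p\in\mathcal M$, be a smooth family of orthogonal projections of rank $d$ in $\R^N$ which is $\ell$-Lipschitz in the operator norm, where $\ell\geq 1$. The ranges of the $\Pi(p)$ form a vector bundle.

Choose $n$ points of $\mathcal M$ one at a time, each as far as possible from the earlier ones. The resulting set $V$ is $\eps$-separated and $\eps$-dense for some $\eps\leq C_{\mathcal M}n^{-1/m}$. Join points at distance at most $4\eps$, and use that distance as the weight. This graph is connected.

Let the columns of $O_x$ be an orthonormal basis of the range of $\Pi(x)$. For each edge, take a singular value decomposition $O_x^\top O_y=U_1(\cos\Theta)U_2^\top$, where $\Theta$ is the diagonal matrix of principal angles, and put $\sigma_{xy}=U_1U_2^\top$. This is the Procrustes connection used in~\cite{SW} and~\cite[Section 4.2]{RKMC}, with exact fibers in place of estimated ones.

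\begin{lemma}\label{lem:smoothing}
There is a constant $C$, depending only on $\mathcal M$ and $\ell$, with the following property. If the connection graph above has a $k$-switching of stretch $\kappa\leq n^{1/m}/C$, then there is a smooth map $T:\mathcal M\to\R^{(d+k)\times N}$ with $T=T\Pi$, $\|\mathrm dT\|\leq C\kappa$, and
\[
\tfrac12\|u\|\leq\|T(p)u\|\leq\|u\|\qquad\text{for all $u$ in the range of }\Pi(p).
\]
\end{lemma}

\begin{proof}
Implied constants depend only on $\mathcal M$ and $\ell$. If $\vartheta\in[0,\pi/2]$ is the largest principal angle of an edge $\{x,y\}$, then
\[
\|O_x^\top-\sigma_{xy}O_y^\top\|^2=2(1-\cos\vartheta)\leq2\sin^2\vartheta=2\|\Pi(x)-\Pi(y)\|^2.
\]
So $x\mapsto O_x^\top v/(\sqrt2\,\ell)$ belongs to $\Lip(\sigma)$ for each unit vector $v$. By~\eqref{eq:dualstretch}, the matrices $T_x=\tau(x)^\top O_x^\top$ satisfy $\|T_x-T_y\|=O(\kappa\eps)$ on edges. Since $\kappa\geq1$, taking $C$ large makes both $\eps$ and $\kappa\eps$ small.

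The balls of radius $2\eps$ about the nodes have bounded overlap, and those of radius $\eps$ cover $\mathcal M$. Hence there is a smooth partition of unity $(\chi_x)$ subordinate to the former with $\sum_x\|\mathrm d\chi_x\|=O(1/\eps)$. Put $T(p)=\sum_y\chi_y(p)T_y\Pi(p)$, so that $\|T\|\leq1$.

Given $p$, pick $x\in V$ within distance $\eps$ of $p$. Every $y$ with $p\in\operatorname{supp}\chi_y$ is equal or adjacent to $x$. Since $\sum_y\mathrm d\chi_y\,T_y=\sum_y\mathrm d\chi_y\,(T_y-T_x)$, we get $\|\mathrm dT\|=O(\kappa)$. For a unit vector $u$ in the range of $\Pi(p)$,
\[
\|T(p)u\|\geq\|T_xu\|-O(\kappa\eps)=\|\Pi(x)u\|-O(\kappa\eps)\geq1-O(\kappa\eps)\geq\tfrac12.\qedhere
\]
\end{proof}

\begin{example}[The sphere]\label{ex:sphere}
Let $\mathcal M=S^2$ and $\Pi(p)=I-pp^\top$, and choose the bases $O_x$ positively oriented. For large $n$ every edge has $\det(O_x^\top O_y)=\langle x,y\rangle>0$, so $\sigma$ takes values in $\SO(2)$. For $k=0$, the map $T$ of Lemma~\ref{lem:smoothing} would trivialize the tangent bundle of $S^2$, which the hairy ball theorem forbids. Hence $\kappa_0(G,\sigma)\geq c\sqrt n$.
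\end{example}

\begin{example}[Projective spaces]\label{ex:projective}
Let $\mathcal M=\mathbb{RP}^{k+1}$ and $\Pi([p])=pp^\top$ for $p\in S^{k+1}$, so that $d=1$. Given $T$ as in Lemma~\ref{lem:smoothing}, the map $p\mapsto T([p])p$ from $S^{k+1}$ to $\R^{k+1}$ would be continuous, odd and nowhere zero. This contradicts the Borsuk--Ulam theorem. Hence $\kappa_k(G,\sigma)\geq c_kn^{1/(k+1)}$.
\end{example}

\begin{example}[Many copies of a Hopf bundle]\label{ex:hopf}
Let $\mathcal M=\mathbb{HP}^1\cong S^4$. The tautological quaternionic line bundle has real rank $4$ and first Pontryagin number $\pm2$~\cite[\S20]{MS}. Let $\Pi$ be the direct sum of $q$ copies of its projection. Then $d=4q$, and $\ell$ does not depend on $q$.

Let $k\geq1$, and suppose that some $k$-switching has stretch $\kappa\leq n^{1/4}/C$. The orthogonal complement of the range of $T$ is a bundle of rank $k$, whose Pontryagin number is $\mp2q$ by the Whitney sum formula. The projection onto it is
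\[
\Pi'=I-T(T^\top T+I-\Pi)^{-1}T^\top.
\]
Since $T^\top T+I-\Pi\succeq I/4$, we have $\|\mathrm d\Pi'\|=O(\kappa)$ with an absolute constant. The curvature $F=\Pi'(\mathrm d\Pi'\wedge\mathrm d\Pi')\Pi'$ of the complement therefore has norm $O(\kappa^2)$, and it acts on a space of dimension $k$. The Chern--Weil formula~\cite[Appendix C]{MS} gives
\[
2q=\frac1{8\pi^2}\Big|\int_{\mathcal M}\operatorname{tr}(F\wedge F)\Big|=O(k\kappa^4).
\]
Hence $\kappa_k(G,\sigma)\geq c\min\{n,d/k\}^{1/4}$. For general $d\geq4$, take $q=\lfloor d/4\rfloor$ and add trivial summands. For $d<4$ the bound follows from $\kappa_k\geq1$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (i) follows from Lemma~\ref{lem:dual} and Example~\ref{ex:cycle}, part (ii) from Theorem~\ref{th:oriented} and Example~\ref{ex:sphere}, and part (iii) from Theorem~\ref{th:channels} and Example~\ref{ex:projective}. Part (iv) follows from Corollary~\ref{cor:one} and Example~\ref{ex:hopf}. Indeed, $d=kn$ gives stretch at least $cn^{1/4}$, which is not $O(n^{1/(k+1)})$ when $k\geq4$.
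\end{proof}

\begin{remark}
We do not know whether $C_{d,2}$ and $C_{d,3}$ can be taken independent of $d$. We have not tried to optimize the constants, and we make no claim about the time needed to compute the switchings.
\end{remark}

\appendix

\section{Proofs from Section 2}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:coloring}]
We remove minimal separators one after another, as in~\cite{Pap}, but with weights and with a radius that depends on the center. Put $\Gamma=96m$, so that $A=6\Gamma$. Let
\[
h(x)=h_{t(x)}(x)\leq t(x),\qquad R(x)=h_{\Gamma t(x)}(x)\leq\Gamma t(x).
\]

\underline{Step \textit{(i)}: separators.} Go through the balls $D(x,h(x))$ in order of decreasing radius, and keep each one which is disjoint from those already kept. Let $Y_0$ be the set of centers kept. Each $x\in V$ then has a node $\pi(x)\in Y_0$ with $h(\pi(x))\geq h(x)$ whose ball meets $D(x,h(x))$. Make $Y_0$ a graph by joining $a$ and $b$ when $\rho(a,b)\leq3h(a)+3h(b)$.

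Call a subset of $Y_0$ \emph{local} if it lies in $D(z,R(z))$ for some $z\in Y_0$. For $q=1,\dotsc,m$, choose $Y_q\subseteq Y_{q-1}$ to minimize $\sum_{a\in Y_q}h(a)^{m-q}$, subject to the condition that every connected component of $Y_{q-1}\setminus Y_q$ is local. The choice $Y_q=Y_{q-1}$ is admissible, so a minimizer exists.

\underline{Step \textit{(ii)}: $Y_m$ is empty.} Fix $z\in Y_0$ and write $R=R(z)$. For $a\in Y_0$ and $s\geq0$ put
\[
I_a=[\rho(z,a)-3h(a),\ \rho(z,a)+3h(a)],\qquad N(s)=\{a\in Y_0:\min I_a\leq s\}.
\]
Adjacent nodes have intersecting intervals.

Let $a\in N(R/2)$. Then $t(a)\leq t(z)+(\Gamma t(z)/2+3t(a))/A$, so $t(a)\leq2t(z)$. The ball $D(z,R+4h(a))$ contains $D(a,h(a))$. The maximality of $R$ and Lemma~\ref{lem:omega}(ii) therefore give
\[
R+4h(a)>\Gamma t(z)\,\mu(D(a,h(a)))^{1/m}=\Gamma t(z)h(a)/t(a)\geq\Gamma h(a)/2.
\]
Hence $h(a)<4R/\Gamma$, and so $D(a,h(a))\subseteq D(z,R)$. These balls are disjoint, which yields
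\begin{equation}\label{eq:content}
\sum_{a\in N(R/2)}h(a)^m\leq(2t(z))^m\mu(D(z,R))=(2R/\Gamma)^m.
\end{equation}

Put $u_q=(1-q/m)R/2$ and $\nu_q=\sum_{a\in Y_q\cap N(u_q)}h(a)^{m-q}$. We claim that
\begin{equation}\label{eq:coarea}
\nu_q\leq24m\,\nu_{q-1}/R\qquad\text{for }1\leq q\leq m.
\end{equation}
Let $Z_s=\{a\in Y_{q-1}:s\in I_a\}$. Each $I_a$ has length $6h(a)$. By averaging, some $s\in[u_{q-1}-R/(4m),\,u_{q-1}]$ satisfies
\[
\sum_{a\in Z_s}h(a)^{m-q}\leq24m\,\nu_{q-1}/R.
\]
Let $N'=\{a\in Y_0:\max I_a<s\}$. This set is local. It contains $N(u_q)$, because $6h(a)<R/(4m)$ for $a\in N(u_q)$.

The set $Y'=(Y_q\setminus N')\cup Z_s$ is admissible in the choice of $Y_q$. Indeed, a component of $Y_{q-1}\setminus Y'$ avoids $Z_s$, so it either lies in $N'$ or is disjoint from $N'$. In the second case it is a connected subset of $Y_{q-1}\setminus Y_q$. In both cases it is local. The minimality of $Y_q$ now gives
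\[
\nu_q\leq\sum_{a\in Y_q\cap N'}h(a)^{m-q}\leq\sum_{a\in Z_s}h(a)^{m-q},
\]
which proves~\eqref{eq:coarea}.

By~\eqref{eq:content} and~\eqref{eq:coarea}, $|Y_m\cap N(0)|=\nu_m\leq(48m/\Gamma)^m<1$. Since $z\in N(0)$, we conclude that $z\notin Y_m$.

\underline{Step \textit{(iii)}: the cells.} The cells of color $q$ are the preimages under $\pi$ of the components of $Y_{q-1}\setminus Y_q$. By Step (ii), they partition $V$. If $\omega(x,y)\leq t(x)$, then $\rho(x,y)\leq h(x)$, and so
\[
\rho(\pi(x),\pi(y))\leq3h(\pi(x))+2h(\pi(y)).
\]
Thus $\pi(x)$ and $\pi(y)$ are equal or adjacent. This proves property (ii).

For property (i), let $U$ be a cell, and choose $z$ with $\pi(U)\subseteq D(z,R(z))$. Let $x\in U$ and $a=\pi(x)$. Then $t(a)\leq\frac76t(z)$ and $\rho(x,z)\leq\Gamma t(z)+2t(a)\leq2\Gamma t(z)$, so $|t(x)-t(z)|\leq t(z)/3$. Lemma~\ref{lem:omega}(iii) gives $\omega(x,a)\leq2t(x)+2t(a)\leq5t(z)$ and $\diam_\omega D(z,R(z))\leq2\Gamma t(z)$. Therefore
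\[
\diam_\omega U\leq(2\Gamma+10)\,t(z)\leq A\,t(x).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AY} H.~Araki and S.~Yamagami, \emph{An inequality for Hilbert--Schmidt norm}, Comm. Math. Phys. 81 (1981), 89--96.

\bibitem{BNS} S.~A. Ballas, T.~Needham and C.~Shonkwiler, \emph{On the existence of Parseval frames for vector bundles}, arXiv:2312.13488.

\bibitem{FS} C.~Fefferman and P.~Shvartsman, \emph{Sharp finiteness principles for Lipschitz selections}, arXiv:1801.00325.

\bibitem{Guth} L.~Guth, \emph{Volumes of balls in Riemannian manifolds and Uryson width}, J. Topol. Anal. 9 (2017), 195--219.

\bibitem{KST} H.~A. Kierstead, E.~Szemer\'edi and W.~T. Trotter, \emph{On coloring graphs with locally small chromatic number}, Combinatorica 4 (1984), 183--185.

\bibitem{LS} U.~Lang and T.~Schlichenmaier, \emph{Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions}, arXiv:math/0410048.

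\bibitem{LLNR} Y.~Liokumovich, B.~Lishak, A.~Nabutovsky and R.~Rotman, \emph{Filling metric spaces}, arXiv:1905.06522.

\bibitem{MS} J.~W. Milnor and J.~D. Stasheff, \emph{Characteristic Classes}, Princeton University Press, 1974.

\bibitem{Nab} A.~Nabutovsky, \emph{Linear bounds for constants in Gromov's systolic inequality and related results}, arXiv:1909.12225.

\bibitem{Pap} P.~Papasoglu, \emph{Uryson width and volume}, arXiv:1909.03738.

\bibitem{Rob} S.~J. Robertson, \emph{Kantorovich duality and optimal transport problems on magnetic graphs}, arXiv:1903.01020.

\bibitem{RKMC} S.~Robertson, D.~Kohli, G.~Mishne and A.~Cloninger, \emph{On a generalization of Wasserstein distance and the Beckmann problem to connection graphs}, arXiv:2312.10295.

\bibitem{SP1} L.~Scoccola and J.~A. Perea, \emph{Approximate and discrete Euclidean vector bundles}, arXiv:2104.07563.

\bibitem{SP2} L.~Scoccola and J.~A. Perea, \emph{FibeRed: fiberwise dimensionality reduction of topologically complex data with vector bundles}, arXiv:2206.06513.

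\bibitem{SW} A.~Singer and H.-T. Wu, \emph{Vector diffusion maps and the connection Laplacian}, Comm. Pure Appl. Math. 65 (2012), 1067--1144.

\bibitem{Swan} R.~G. Swan, \emph{The number of generators of a module}, Math. Z. 102 (1967), 318--322.

\end{thebibliography}

\end{document}
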